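# Quasianalyticity and the necessity of the closedness-type constraint qualification for the subdifferential formula of composed convex functions

Claude

*Autonomous unpublished manuscript*

**Key words** Conjugate functions, constraint qualifications, subdifferentials, nice cones, amenable cones, quasianalytic classes

**MSC (2020)** Primary: 46N10; Secondary: 26E10, 49N15, 90C25

Boţ, Grad and Wanka derived the formula for the subdifferential of $f+g\circ h$ from a closedness condition $(CQ)$. We study when this condition can be weakened. Here $f$ is a continuous convex function on a Banach space, $h$ is a differentiable $K$-convex map with finite dimensional range, and $g$ is a finite $K$-increasing convex function plus the indicator of $-K$. For maps $h$ in a given Denjoy–Carleman class, the formula implies $(CQ)$ for all nice cones $K$ if and only if the class is quasianalytic. Every other class contains a map from $\mathbb R^2$ to $\mathbb R^4$, ordered by a nice cone, for which the formula holds at all feasible points while the duality gap is infinite. Both dimensions are minimal. If $K$ is facially exposed, the implication holds in a quasianalytic class exactly when $K$ is nice, and it holds for $K\times K$ in a non-quasianalytic class exactly when $K$ is amenable. In the last statement one copy of $K$ is not enough.

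## 1 Introduction

The subdifferential of a composed convex function $f+g\circ h$ is usually calculated in two steps. One first obtains an exact formula for the conjugate, and then applies the equality case of the Young–Fenchel inequality. Boţ, Grad and Wanka [2] found a closedness condition $(CQ)$ that is equivalent to the first step, and hence sufficient for the subdifferential formula. Their condition can be weakened only for data where the subdifferential formula holds at every point and the conjugate formula fails.

For nonsmooth data such situations are well known. They reflect the difference between locally Farkas–Minkowski and Farkas–Minkowski systems, or between total and strong duality ([3], [6], [14]). For linear constraints with respect to a nice cone, on the other hand, Pataki [12] showed that strong duality for all linear objectives is decided by a condition at one feasible point. For differentiable convex constraints, Abadie's first-order condition has been linked to local error bounds by W. Li [7] for finitely many inequalities, and by Huy, Hung, Tuyen and Tuan [5] for smooth cones.

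This paper deals with smooth nonlinear $h$ and with outer functions whose domain is $-K$, where $K$ is a finite dimensional cone. The answer involves three classes of cones, related by

$$\text{amenable}\ \Longrightarrow\ \text{nice}\ \Longrightarrow\ \text{facially exposed}$$

(see [8], [11]). Neither implication can be reversed in $\mathbb R^4$ ([9], [15]). We show that niceness is sufficient for real analytic maps but not for $C^\infty$ maps, and that the dividing line is the Denjoy–Carleman condition.

After the preliminaries, Section 3 gives two sufficient conditions for the subdifferential formula to imply $(CQ)$. They use the minimal face of Borwein and Wolkowicz [1] and, as in [12], the extension of multipliers from that face. Section 4 contains the main constructions. These are convex programs in two variables that satisfy the subdifferential formula at all feasible points and have an infinite duality gap. They lead to characterizations of the nice cones and of the amenable cones among the facially exposed ones (Theorem 4.6).

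Two special cases in $\mathbb R^4$ close the paper. The first gives the regularity threshold in the smallest dimensions (Theorem 5.2). The second is a cone $K$ for which the implication holds for all differentiable $h$, although it fails for $K\times K$ (Theorem 5.4).

## 2 Preliminaries

Let $X$ be a real Banach space, $Y$ a Euclidean space and $K\subseteq Y$ a non-empty closed convex cone with dual cone $K^*$. We write $y\le_K y'$ when $y'-y\in K$. The value of a functional $\lambda$ at $y$ is $\lambda(y)$, and $\lambda h$ stands for $\lambda\circ h$. A map $h:X\to Y$ is $K$-convex when $\lambda h$ is convex for all $\lambda\in K^*$. The symbols $\delta_S$, $\sigma_S$ and $N_S$ denote the indicator function, the support function and the normal cone of a convex set $S$. We put $\xi_+=\max\{\xi,0\}$.

The smallest face of $K$ containing $e\in K$ is

$$F(e)=\{b\in K: b\le_K\tau e\text{ for some }\tau>0\}.$$

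A face $F$ equals $F(e)$ exactly when $e\in\operatorname{ri}F$, and it satisfies $F=K\cap\operatorname{span}F$. We write $\operatorname{rb}F=F\setminus\operatorname{ri}F$.

**Definition 2.1** The cone $K$ is called

- *facially exposed* if each face has the form $K\cap\ker\lambda$ with $\lambda\in K^*$;
- *nice* if, for each face $F$, every linear functional on $\operatorname{span}F$ that is non-negative on $F$ extends to an element of $K^*$;
- *amenable* if, for each face $F$, there is $\kappa>0$ with $\operatorname{dist}(y,F)\le\kappa\operatorname{dist}(y,K)$ for all $y\in\operatorname{span}F$.

All three classes are closed under finite products, and they coincide in dimension at most three (see [9]). Hyperbolicity cones, and in particular spectrahedral cones, are amenable [10].

For $e,b\in K$ let

$$\alpha_e(b)=\max\{\lambda(e):\lambda\in K^*,\ \lambda(b)=0,\ \|\lambda\|\le1\}.$$

**Lemma 2.2** (a) *One has $\alpha_e(b)=\inf_{\tau>0}\operatorname{dist}(\tau b-e,K)$.*

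(b) *If $K$ is facially exposed, then $\alpha_e>0$ on $\operatorname{rb}F(e)$.*

(c) *$K$ is amenable if and only if, for each $e\in K$, the function $\alpha_e$ is bounded away from zero on $\operatorname{rb}F(e)$.*

*Proof.* (a) The infimum is the distance from $-e$ to the cone $K-\mathbb R_+b$, whose dual is $\{\lambda\in K^*:\lambda(b)=0\}$. Apply the dual formula for the distance to a convex cone.

(b) The face $F(b)$ does not contain $e$, so a functional exposing it is positive at $e$.

(c) Let $F=F(e)$, and suppose that $\operatorname{ri}F$ contains the open ball of radius $r$ about $e$ in $\operatorname{span}F$. For $b\in\operatorname{rb}F$ and $\tau>0$ we have $\operatorname{dist}(\tau b-e,F)\ge r$, since otherwise $\tau b\in F+\operatorname{ri}F=\operatorname{ri}F$. Amenability and (a) give $\alpha_e(b)\ge r/\kappa$.

Conversely, let $\alpha_e\ge c>0$ on $\operatorname{rb}F$ and let $y\in\operatorname{span}F\setminus F$. There is $\tau>0$ with $b=y+\tau e\in\operatorname{rb}F$. A functional attaining $\alpha_e(b)$ satisfies $\lambda(y)\le-c\tau$. Hence $\operatorname{dist}(y,F)\le\tau\|e\|\le c^{-1}\|e\|\operatorname{dist}(y,K)$. □

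**Definition 2.3** A triple $(f,g,h)$ is *admissible* for $K$ if

- $f:X\to\mathbb R$ is convex and continuous;
- $g=g_0+\delta_{-K}$, where $g_0:Y\to\mathbb R$ is convex and $K$-increasing;
- $h:X\to Y$ is $K$-convex, continuous and Gâteaux differentiable, and $S=h^{-1}(-K)$ is non-empty.

The condition introduced in [2] concerns the set

$$\mathcal M=\{0\}\times\operatorname{epi}g^*+\bigcup_{\lambda\in K^*}\{(p,-\lambda,r):(p,r)\in\operatorname{epi}(f+\lambda h)^*\}.$$

It reads

$(CQ)$ $\quad\mathcal M$ and its weak\* closure have the same intersection with $X^*\times\{0\}\times\mathbb R$.

By [2, Theorem 3.3], $(CQ)$ is equivalent to

$$(f+g\circ h)^*(p)=\min_{\lambda\in K^*}\{g^*(\lambda)+(f+\lambda h)^*(p)\}\qquad\forall p\in X^*,\tag{2.1}$$

and it implies the subdifferential formula

$$\partial(f+g\circ h)(x)=\bigcup_{\lambda\in\partial g(h(x))}\partial(f+\lambda h)(x)\qquad\forall x\in S.\tag{SF}$$

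The left-hand side of (2.1) never exceeds any of the terms on the right.

A *weight* is a logarithmically convex sequence $m=(m_k)_{k\ge0}$ with $m_0=1$ and $m_k\ge k!$. It satisfies $m_im_j\le m_{i+j}$. A $C^\infty$ map $\varphi$ on $\mathbb R^d$ is of class $C\{m\}$ if on each compact set there is a constant $C$ with

$$\|\partial^\beta\varphi\|\le C^{|\beta|+1}m_{|\beta|}\qquad\text{for all multi-indices }\beta.$$

On a Banach space we require this on every finite dimensional subspace. Each class contains the real analytic maps.

We call $m$ *quasianalytic* if $\sum_{k\ge1}m_{k-1}/m_k=\infty$. By the Denjoy–Carleman theorem [4, Theorem 1.3.8], a function on $\mathbb R$ in such a class that vanishes on a non-degenerate interval vanishes identically.

**Definition 2.4** The cone $K$ has property $(N_m)$ if (SF) implies $(CQ)$ for every Banach space $X$ and every admissible triple with $h$ of class $C\{m\}$.

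## 3 From the subdifferential formula to the conjugate formula

Fix an admissible triple. For $x\in S$ consider the finite dimensional convex cone

$$W(x)=\{h'(x)^*\lambda:\lambda\in K^*,\ \lambda h(x)=0\}\subseteq N_S(x).$$

**Proposition 3.1** (a) *If* (SF) *holds, then*

$$N_S(x)=\operatorname{cl}W(x)\qquad\forall x\in S.\tag{3.1}$$

(b) *$(CQ)$ holds provided that*

$$\text{for each }p\in\operatorname{dom}\sigma_S\text{ there is }\lambda\in K^*\text{ with }\lambda h\ge p-\sigma_S(p)\text{ on }X.\tag{3.2}$$

*Proof.* We have $f+g\circ h=f+g_0\circ h+\delta_S$. The first two terms are finite and continuous, so the classical sum and chain rules apply ([17, Section 2.8]).

(a) Formula (SF) says that $D+N_S(x)=D+W(x)$, where $D=\partial f(x)+h'(x)^*\partial g_0(h(x))$ is non-empty and bounded. Pass to support functions on $X$ and cancel the finite support function of $D$.

(b) Let the left-hand side of (2.1) be finite. For some $\lambda_0\in K^*$ and $q\in\operatorname{dom}\sigma_S$ it equals

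$$g_0^*(\lambda_0)+(f+\lambda_0h)^*(p-q)+\sigma_S(q).$$

Take $\lambda_1$ for $q$ from (3.2) and put $\lambda=\lambda_0+\lambda_1$. Then $g^*(\lambda)\le g_0^*(\lambda_0)$ and $(f+\lambda h)^*(p)\le(f+\lambda_0h)^*(p-q)+\sigma_S(q)$. This proves (2.1). □

Choose $x_0\in S$ so that $F(-h(x_0))$ has the largest possible dimension. Conditions (3.1) and (3.2) are invariant under translations, so we assume $x_0=0$. Put

$$e=-h(0),\qquad F=F(e),\qquad L=\operatorname{cl}\operatorname{span}S.$$

**Lemma 3.2** *Assume* (3.1). *Then*

(a) *$-h(S)\subseteq F$;*

(b) *$-h(x)\in\operatorname{rb}F$ for each boundary point $x$ of $S$ relative to $L$;*

(c) *if $\lambda\in K^*$, $p\in X^*$ and $\sigma\in\mathbb R$ satisfy $\lambda h\ge p-\sigma$ on $L$, then $(\lambda+\nu)h\ge p-\sigma$ on $X$ for some $\nu\in K^*$.*

*Proof.* (a) For $x\in S$ we have $e-h(x)\le_K-2h(x/2)$. So the face $F(-h(x/2))$ contains both $e$ and $-h(x)$, and by maximality it equals $F$.

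For the other two parts let $Q=\{\nu\in K^*:\nu(e)=0\}$. If $\nu\in Q$, then $\nu h$ vanishes on $S$ by (a). For $x\in S$, the functional $q=h'(x/2)^*\nu$ therefore satisfies $q(x)=0$. It follows that $\nu h\ge q$ on $X$, with equality at $0$ and at $x$. Differentiability now yields

$$h'(x)^*\nu=h'(0)^*\nu\in L^\perp\qquad(x\in S,\ \nu\in Q).\tag{3.3}$$

Thus $W(0)\subseteq L^\perp\subseteq N_S(0)=\operatorname{cl}W(0)$. A finite dimensional convex set whose closure is a subspace equals that subspace, so

$$h'(0)^*Q=L^\perp.\tag{3.4}$$

(b) Let $x$ be a support point of $S$ in $L$. Then $N_S(x)\not\subseteq L^\perp$. By (3.1) and (3.3) there is $\lambda\in K^*\setminus Q$ with $\lambda h(x)=0$, whence $-h(x)\in\operatorname{rb}F$. By the Bishop–Phelps theorem [13], the support points are dense in the boundary of $S$ in $L$. The claim follows because $h$ is continuous and $\operatorname{rb}F$ is closed.

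(c) The continuous convex function $\lambda h-p+\sigma$ is non-negative on $L$. Fenchel duality gives $q\in L^\perp$ with $\lambda h-p+\sigma+q\ge0$ on $X$. By (3.4), $q=h'(0)^*\nu$ for some $\nu\in Q$, and then $\nu h\ge q$. □

**Theorem 3.3** *If $m$ is quasianalytic, every nice cone has property $(N_m)$.*

*Proof.* Assume (SF), and let $\zeta$ be a functional vanishing on $F$. Then $\zeta h$ vanishes on $S$. By quasianalyticity it vanishes on every line through two points of $S$, hence on the affine hull of $S$, and by continuity on $L$. Consequently $h(L)\subseteq\operatorname{span}F$.

The restriction of $h$ to $L$ is thus $F$-convex, and it satisfies Slater's condition $-h(0)\in\operatorname{ri}F$. For $p\in\operatorname{dom}\sigma_S$, Lagrange duality gives a functional $\mu$ on $\operatorname{span}F$, non-negative on $F$, with $\mu h\ge p-\sigma_S(p)$ on $L$. Extend $\mu$ to an element of $K^*$ and apply Lemma 3.2(c) and Proposition 3.1(b). □

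For maps that are only differentiable we use the following condition on the cone.

$(C)$ For each $e\in K$ there is $c>0$ such that $\alpha_e$ is bounded away from zero on every connected component of $\{b\in\operatorname{rb}F(e):\alpha_e(b)<c\}$.

The lower bound may depend on the component, and $c$ may always be decreased. Amenable cones satisfy $(C)$, because by Lemma 2.2(c) the set in question is empty for small $c$.

**Theorem 3.4** *If $K$ satisfies $(C)$, then* (SF) *implies $(CQ)$ for every admissible triple.*

*Proof.* Assume (SF), and let $p\in\operatorname{dom}\sigma_S$ and $\sigma=\sigma_S(p)$. By Lemma 3.2(c) and Proposition 3.1(b), it suffices to find $\lambda\in K^*$ with $\lambda h\ge p-\sigma$ on $L$. If $S=L$, take $\lambda=0$.

Otherwise Lemma 3.2(b) shows that $\operatorname{rb}F\ne\emptyset$ and that $0$ is interior to $S$ in $L$. So the gauge $\gamma$ of $S$ is continuous on $L$. Take $c$ as in $(C)$, small enough for the compact convex set

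$$\Lambda_c=\{\lambda\in K^*:\lambda(e)=1,\ \|\lambda\|\le1/c\}$$

to be non-empty. The convex function $\varphi_c=\max_{\lambda\in\Lambda_c}\lambda h$ satisfies $\varphi_c(0)=-1$. Put

$$E_c=\{x\in L:\varphi_c(x)\le0,\ p(x)>\sigma\}.$$

For $x\in E_c$ we have $\gamma(x)>1$, so $\varphi_c(x/\gamma(x))<0$. The point $b(x)=-h(x/\gamma(x))$ lies in $\operatorname{rb}F$, and no element of $\Lambda_c$ vanishes at it. Hence

$$\alpha_e(b(x))<c\qquad(x\in E_c).\tag{3.5}$$

Since $E_c$ is convex and $b$ is continuous, $b(E_c)$ is connected. By $(C)$ there is $c'\in(0,c]$ with $\alpha_e\ge c'$ on $b(E_c)$. But $E_{c'}\subseteq E_c$, and (3.5) also holds for $c'$. Therefore $E_{c'}=\emptyset$.

Since $\varphi_{c'}(0)<0$, Lagrange duality gives $\tau\ge0$ with $\tau\varphi_{c'}\ge p-\sigma$ on $L$. The minimax theorem on $\Lambda_{c'}$ then gives $\lambda\in\Lambda_{c'}$ with $\tau\lambda h\ge p-\sigma$ on $L$. □

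**Remark 3.5** Differentiability cannot be dropped, even for $K=\mathbb R_+$. This is the phenomenon studied in [6] and [14]. For instance, take $f(s,t)=t$, $g=\delta_{-K}$ and

$$h(s,t)=\sum_{n\ge1}2^{-n}(2/n-s/n^2-t)_+.$$

Each feasible point has $t>0$, so $h$ is polyhedral near it and (SF) holds. However, $h(s,t)\to0$ as $s\to\infty$ for each $t$, so $\inf(f+\lambda h)=-\infty$ for all $\lambda\ge0$.

## 4 Duality gaps under the subdifferential formula

In this section $X=\mathbb R^2$, with points $x=(s,t)$.

**Definition 4.1** A *gap system* for $K$ is a $K$-convex $C^\infty$ map $h:\mathbb R^2\to Y$ such that

(G1) $\emptyset\ne S\subseteq\{t>0\}$;

(G2) $N_S(x)=W(x)$ for all $x\in S$;

(G3) $\inf_{s\in\mathbb R}\lambda h(s,t)\le0$ for all $\lambda\in K^*$ and $t\in\mathbb R$.

Given a gap system, take $f(s,t)=t$ and $g=\delta_{-K}$. Then (G2) is exactly (SF), while (G1) and (G3) give

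$$0\le\inf(f+g\circ h)<\infty,\qquad\sup_{\lambda\in K^*}\{-g^*(\lambda)-(f+\lambda h)^*(0)\}=-\infty.$$

Thus $(CQ)$ fails. So does every other condition that guarantees a zero duality gap, including $(CQD)$ of [2, Section 4].

We begin with cones that are not nice. The case distinction in the next proof is related to the tangential exposure studied by Roshchina and Tunçel [16].

**Proposition 4.2** *Every facially exposed cone that is not nice admits a real analytic gap system.*

*Proof.* Let $F$ be a face at which niceness fails and let $e\in\operatorname{ri}F$. For a subspace $V$ with $e\in V\subseteq\operatorname{span}F$ put

$$B_V=\{\mu\in V^*:\mu\ge0\text{ on }F\cap V,\ \mu(e)=1\},\qquad A_V=\{\lambda|_V:\lambda\in K^*,\ \lambda(e)=1\}.$$

The set $B_V$ is compact and convex, and it generates the dual cone of $F\cap V$. Its subset $A_V$ is convex and $\sigma$-compact. For $V=\operatorname{span}F$ we have $A_V\ne B_V$.

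Every exposed face of $B_V$ meets $A_V$. Indeed, if $y\in V$ and $r=\max_{\mu\in B_V}\mu(y)$, then $re-y\in\operatorname{rb}F$, and Lemma 2.2(b) gives $\mu\in A_V$ with $\mu(y)=r$.

*Step 1.* There are a subspace $V$, an extreme point $\mu_0$ of $B_V$ outside $A_V$, and an open neighborhood $U$ of $\mu_0$ with the following property.

$(*)$ On each exposed face $E$ of $B_V$ contained in $U$, every linear function attains its maximum at a point of $E\cap A_V$.

If $(*)$ holds with $V=\operatorname{span}F$ and $U=V^*$, any extreme point outside $A_V$ will do.

Otherwise there are $y,y'\in\operatorname{span}F$ such that the lexicographic maximum of $(\mu(y),\mu(y'))$ over $B_{\operatorname{span}F}$ is not attained in $A_{\operatorname{span}F}$. Let $V=\operatorname{span}\{e,y,y'\}$. The restriction of a maximizer to $V$ is not in $A_V$. So the set $Z$ of extreme points of $B_V$ outside $A_V$ is non-empty, and it is a $G_\delta$ set.

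No point of $Z$ is exposed, and $\dim B_V\le2$. Each point of $Z$ is therefore an endpoint of a maximal boundary segment, so $Z$ is countable. By Baire's theorem it has an isolated point $\mu_0$. The smallest exposed face containing $\mu_0$ contains a second point $\mu_1$. Choose $U$ with $U\cap Z=\{\mu_0\}$ and $\mu_1\notin U$. An exposed face inside $U$ then misses $Z$, so it lies in $A_V$. This proves $(*)$.

Write $B=B_V$ and $A=A_V$ from now on.

*Step 2.* For $n\ge1$ there is $y_n\in F\cap V$ such that

$$\mu_0(y_n)\le2^{-n},\qquad\mu(y_n)\ge1\quad\text{whenever }\mu\in B,\ \|\mu-\mu_0\|\ge1/n.$$

Let $P$ be the convex hull of these $\mu$. If $P$ is empty, take $y_n=0$. Otherwise $P$ is compact, and since $\mu_0$ is extreme, $\mu_0\notin P$ and $2^n\mu_0-P$ is disjoint from $\mathbb R_+B$. Strict separation gives $y\in F\cap V$ with $2^n\mu_0(y)<\min_{\mu\in P}\mu(y)$. Rescale $y$ so that this minimum is $1$.

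*Step 3.* Choose $\eta_n\in(0,1]$ with $\sum\eta_n\|y_n\|<\infty$ and put

$$\gamma(s)=\Big(\exp(-s)+\sum_n\mu_0(y_n)\Big)e-\sum_n\big(1-\exp(-\eta_ns)\big)y_n.$$

The series converges locally uniformly for complex $s$, so $\gamma$ is analytic. For each $\mu\in B$ the function $\mu\gamma$ is convex and strictly decreasing. Moreover $\mu_0\gamma>0$, whereas $\mu\gamma(s)\to-\infty$ as $s\to\infty$ for $\mu\ne\mu_0$.

Hence $\psi=\max_{\mu\in B}\mu\gamma$ is positive and strictly decreasing. By compactness and monotonicity there is $s_0$ with $\mu\gamma(s)<0$ for all $s\ge s_0$ and $\mu\in B\setminus U$. For $s\ge s_0$, the exposed face $E(s)=\{\mu\in B:\mu\gamma(s)=\psi(s)\}$ thus lies in $U$.

Let $a=\psi(s_0)$ and define the analytic $K$-convex map

$$h(s,t)=\gamma(s)+a\big(\exp(-t)-1\big)e.$$

Then $S=\{\Phi\le0\}$, where $\Phi(s,t)=\max_{\mu\in B}\mu h(s,t)=\psi(s)+a(\exp(-t)-1)$. The function $\Phi$ takes negative values, and on $S$ we have $s>s_0$ and $t>0$. This gives (G1).

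At points with $\Phi<0$, (G2) is trivial. If $\Phi(x)=0$, then

$$N_S(x)=\mathbb R_+\partial\Phi(x)=\mathbb R_+\big\{\big(\mu(\gamma'(s)),-a\exp(-t)\big):\mu\in E(s)\big\}.$$

By $(*)$, the largest and the smallest value of $\mu(\gamma'(s))$ on $E(s)$ are attained in the convex set $E(s)\cap A$. So every value is attained there, and (G2) follows.

Finally, let $\lambda\in K^*$. If $\lambda(e)=0$, then $\lambda h=0$. Otherwise $\lambda|_V/\lambda(e)$ lies in $A$ and so differs from $\mu_0$. Then $\lambda h(s,t)\to-\infty$ as $s\to\infty$. This proves (G3). □

For nice cones, Theorem 3.3 rules out quasianalytic gap systems. We construct a map that takes values in the span of a face near the feasible set and leaves this span farther away.

Fix a weight $m$ that is not quasianalytic. Choose positive numbers $\kappa_k\to\infty$ such that the numbers $\ell_k=\kappa_km_{k-1}/m_k$ have sum at most $1/10$. Following the classical construction [4, Theorem 1.3.5], let $\omega$ be the infinite convolution of the uniform probability densities on $[-\ell_k,\ell_k]$. This is an even $C^\infty$ probability density supported in $[-1/10,1/10]$. Differentiating each of the first $k$ factors once gives $\|\omega^{(k)}\|_{L^1}\le m_k/(\kappa_1\cdots\kappa_k)$. Hence

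$$\Gamma(c)=\sup_{k\ge0}\frac{\|\omega^{(k)}\|_{L^1}}{c^km_k}<\infty\qquad\text{for every }c>0.$$

We use the following constants, which do not depend on the cone:

$$c_n=8^{-n},\qquad\theta_n=c_n^2,\qquad\varepsilon_n=2^{-n}c_n/\Gamma(c_n).\tag{4.1}$$

Let $\rho=(\cdot)_+*\omega$. This function is convex, $\rho(\xi)\ge\xi_+$ for all $\xi$, and equality holds for $|\xi|\ge1/10$.

**Lemma 4.3** *Let $D,q,w\in K$ and $\theta\in(0,1)$ satisfy $\theta D-q+w\in K$. Define*

$$T(u,v)=\begin{cases}u_+D+v_+q,&v\le u,\\ \big((1-\theta)u+\theta v\big)_+(D+q)+(v-u)w,&v\ge u,\end{cases}$$

*and $\widetilde T=T*(\omega\otimes\omega)$. Then $\widetilde T$ is $K$-convex and*

$$\widetilde T(u,v)=\rho(u)D+\rho(v)q\qquad\text{for }u-v\ge1/5.\tag{4.2}$$

*Moreover, the affine maps $0$, $uD$ and $uD+vq$ are $K$-minorants of $\widetilde T$ on $\mathbb R^2$.*

*Proof.* The two expressions agree on the diagonal, and each of them is $K$-convex. Near a point with $u=v<0$ we have $T=(v-u)_+w$. Near a point with $u=v>0$ we have

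$$T=uD+vq+(v-u)_+\big(\theta D-q+w+\theta q\big),$$

and the last bracket lies in $K$. So $T$ is locally $K$-convex away from the origin. It is therefore $K$-convex on all lines that miss the origin, and by continuity on all lines.

Convolution with a non-negative kernel preserves $K$-convexity, and (4.2) follows from the size of the support of $\omega$. By (4.2), each of the three affine maps agrees with $\widetilde T$ on a non-empty open set, so it is a $K$-minorant. □

**Proposition 4.4** *Let $m$ be a non-quasianalytic weight, $K$ a nice cone, $F$ a face of $K$ and $e\in\operatorname{ri}F$. Suppose that for $n\ge1$ there are $d_n,q_n\in F$, $w_n\in K$ and $\lambda_n\in K^*$ such that*

$$\lambda_n(e)=1,\qquad\lambda_n(d_n)=\lambda_n(d_{n+1})=0,\tag{4.3}$$

$$\lambda_n(q_n)\ge2\Big(n+5+\sum_{j<n}\lambda_n(d_j)\Big),\tag{4.4}$$

$$\theta_nd_n-q_n+w_n\in K,\qquad\|w_n\|\le\varepsilon_n.\tag{4.5}$$

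*Then $K$ admits a gap system of class $C\{m\}$.*

*Proof.* Put $D_n=d_n+e$, and let $T_n$ and $\widetilde T_n$ be the maps of Lemma 4.3 for $D_n,q_n,w_n,\theta_n$. Set $a_0=1$. Since $D_n\in F(e)$, we can choose $a_n\ge2a_{n-1}$ so large that

$$\|D_n\|/a_n\le2^{-n},\qquad D_n/a_n\le_K2^{-n}e/a_{n-1}.\tag{4.6}$$

With $u_n=s/a_n-1$ and $v_n=1-t/c_n$, define

$$H_0=10\rho(v_0)e,\qquad H_n=\widetilde T_n(u_n,v_n)-\frac{s}{a_n}D_n\quad(n\ge1),\qquad h=\sum_{n\ge0}H_n.$$

*Regularity.* Let $|s|,|t|\le R$. Denote by $\beta_n$ the supremum of $\|T_n(u,v)\|$ over all $(u,v)$ within $1/10$, in each coordinate, of one of the corresponding points $(u_n,v_n)$. Putting the derivatives on the kernel gives

$$\big\|\partial_s^i\partial_t^j[\widetilde T_n(u_n,v_n)]\big\|\le\beta_n\,c_n^{-j}\|\omega^{(i)}\|_{L^1}\|\omega^{(j)}\|_{L^1}\le\beta_n\Gamma(1)\Gamma(c_n)\,m_{i+j}.$$

For large $n$ these $(u,v)$ satisfy $-3/2\le u\le-1/2$ and $v\le11/10+R/c_n$. Since $\theta_n=c_n^2$, they also satisfy $(1-\theta_n)u+\theta_nv<0$ for large $n$. Then $T_n(u,v)=(v-u)_+w_n$, so $\beta_n\le(R+3)\varepsilon_n/c_n$.

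By (4.1), $\sum\beta_n\Gamma(c_n)<\infty$. The linear terms are summable by (4.6). Hence $h$ is well defined, $K$-convex and of class $C\{m\}$.

*Proof of* (G1). By (4.2), the point $x_0=(1,4)$ satisfies

$$-h(x_0)=\sum_{n\ge1}D_n/a_n\in\operatorname{ri}F.\tag{4.7}$$

In particular $S\ne\emptyset$. Lemma 4.3 gives, for $n\ge1$,

$$H_n\ge_K-\frac{s}{a_n}D_n,\qquad H_n\ge_K-D_n,\qquad H_n\ge_K-D_n+v_nq_n.\tag{4.8}$$

The first estimate and $H_0\ge_K0$ show that $\lambda_1h>0$ for $s<0$. So $s\ge0$ on $S$.

Now let $n\ge1$ and $0\le s\le3a_{n+1}$. Apply the second estimate in (4.8) to $H_1,\dots,H_{n-1}$, the third to $H_n$, and the first to all later terms. By (4.3), (4.6) and (4.4),

$$\lambda_nh(s,t)\ge v_n\lambda_n(q_n)-\sum_{j<n}\lambda_n(d_j)-n-3-3\sum_{j\ge n+2}2^{-j}\ge\Big(v_n-\frac12\Big)\lambda_n(q_n).$$

In the same way, $\lambda_1h(s,t)\ge10v_0-5$ for $0\le s\le3a_1$. Consequently

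$$(s,t)\in S,\quad s\le3a_{n+1}\quad\Longrightarrow\quad t\ge c_n/2\qquad(n\ge0).\tag{4.9}$$

This proves (G1).

*Proof of* (G2). Let $x=(s,t)\in S$ and $n\ge1$. Either $s>3a_n$, or (4.9) gives $t\ge c_{n-1}/2=4c_n$. In both cases

$$u_n-v_n=s/a_n+t/c_n-2\ge1.$$

Since $t>0$, the quantity $u_n-v_n$ tends to infinity uniformly near $x$. There is therefore an open ball $U$ about $x$ on which $u_n-v_n>1/5$ for all $n\ge1$. By (4.2), $h(U)\subseteq\operatorname{span}F$.

On $U$ the map $h$ is $F$-convex. By (4.7), the points of the segment $(x,x_0]$ near $x$ (or $x$ itself, if $x=x_0$) satisfy Slater's condition with respect to $F$. Given $p\in N_S(x)$, the multiplier rule gives a functional $\mu$ on $\operatorname{span}F$, non-negative on $F$, with $\mu h(x)=0$ and $p=h'(x)^*\mu$. As $K$ is nice, $\mu$ extends to an element of $K^*$. Hence $p\in W(x)$.

*Proof of* (G3). Fix $\lambda\in K^*$ and $t$. For $n\ge1$, the convex function $\lambda H_n(\cdot,t)$ equals the constant $\lambda(-D_n+\rho(v_n)q_n)$ for large $s$. It is therefore non-increasing, and $\lim_{s\to\infty}\lambda h(s,t)$ can be calculated term by term.

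If $\lambda(e)=0$, then $\lambda$ vanishes on $F$ and the limit is $0$. If $\lambda(e)>0$, the limit for $t=4$ is $-\sum\lambda(D_n)=-\infty$. For arbitrary $t$ we then have

$$\lambda h(s,t)\le\tfrac12\lambda h(2s,4)+\tfrac12\lambda h(0,2t-4)\longrightarrow-\infty.\qquad\square$$

**Proposition 4.5** *If $K$ is nice but not amenable, then $K\times K$ admits a gap system of class $C\{m\}$ for every non-quasianalytic weight $m$.*

*Proof.* By Lemma 2.2 there is $e\in K$ such that $\alpha_e$ is positive on $\operatorname{rb}F$ and has infimum $0$ there, where $F=F(e)$. Fix $y^\circ\in K$ such that $K$ contains the closed unit ball about $y^\circ$ in $\operatorname{span}K$.

Suppose that $b_1,\dots,b_{n-1}\in F$ have been chosen. Take $C_n\ge0$ with $\sum_{j<n}b_j\le_KC_ne$ and put $M_n=2(n+5+C_n)$. Take $\eta>0$ with $M_n\eta\|y^\circ\|\le\varepsilon_n$. By Lemma 2.2(a) there is $b\in\operatorname{rb}F$ with $\operatorname{dist}(b-e,K)\le\eta$, so $b-e+\eta y^\circ\in K$. Put $b_n=M_nb/\theta_n$, and choose $\mu_n\in K^*$ with $\mu_n(e)=1$ and $\mu_n(b_n)=0$.

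Let $\iota_n$ embed $Y$ as the first factor of $Y\times Y$ for odd $n$, and as the second factor for even $n$. The elements

$$d_n=\iota_nb_n,\qquad q_n=M_n\iota_ne,\qquad w_n=M_n\eta\,\iota_ny^\circ,\qquad\lambda_n=\iota_n\mu_n$$

satisfy (4.3)–(4.5) for the nice cone $K\times K$, its face $F\times F$ and the point $(e,e)$. The alternation of the factors ensures that $\lambda_n(d_{n+1})=0$. □

We can now characterize the cones.

**Theorem 4.6** *Let $K$ be a facially exposed closed convex cone in a Euclidean space, and let $m$ be a weight.*

(a) *Suppose that $m$ is quasianalytic. Then $K$ has property $(N_m)$ if and only if $K$ is nice.*

(b) *Suppose that $m$ is not quasianalytic. Then $K\times K$ has property $(N_m)$ if and only if $K$ is amenable.*

*In both cases, whenever the property fails, there is a gap system of class $C\{m\}$ for the cone in question.*

*Proof.* (a) Combine Theorem 3.3 and Proposition 4.2.

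(b) If $K$ is amenable, so is $K\times K$, and Theorem 3.4 applies. If $K$ is nice but not amenable, use Proposition 4.5. If $K$ is not nice, take the map $h$ of Proposition 4.2. Then $(h,0)$ is an analytic gap system for $K\times K$. □

## 5 Special cases

Let $\tau_n=2^{-n}$, and let $N=(N_n)_{n\ge0}$ be a sequence of non-negative numbers. On $\mathbb R^4$, with coordinate functionals $\pi_0,\dots,\pi_3$, put

$$\zeta_n=\pi_0-\tau_n\pi_1+\tau_n^2\pi_2+N_n\pi_3\qquad(n\ge0).$$

We call the $\pi_i$ and the $\zeta_n$ *generators*, and denote by $K_N$ the cone on which all of them are non-negative. This cone has non-empty interior. Its three dimensional face $F=K_N\cap\ker\pi_3$ does not depend on $N$. Since $3/4\le1-\tau_n+\tau_n^2\le1$, the point $e=(1,1,1,0)$ lies in $\operatorname{ri}F$.

**Lemma 5.1** *Suppose that $N_n\to\infty$, or that $N_n=0$ for even $n$ and $N_n=n$ for odd $n$. Then $K_N$ is nice, and $K_N^*$ is the convex cone generated by the generators.*

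*Proof.* Let $G$ be a face and $z\in\operatorname{ri}G$. Since $G=K_N\cap\operatorname{span}G$, the dual cone of $G$ on $\operatorname{span}G$ is the closure of the convex cone generated by the restricted generators. We show that the latter cone is closed.

Generators that vanish at $z$ vanish on $\operatorname{span}G$. Normalize the others to have value $1$ at $z$. Closedness follows if their restrictions form a compact set.

Let $N_n\to\infty$. If $\pi_3(z)>0$, the normalized restrictions of the $\zeta_n$ converge to that of $\pi_3$. If $\pi_3(z)=0<\pi_0(z)$, they converge to that of $\pi_0$.

In the alternating case, suppose that $\pi_0(z)>0$. The even terms converge to the normalized $\pi_0$. The odd terms converge to the normalized $\pi_3$ if $\pi_3(z)>0$, and to the normalized $\pi_0$ otherwise.

In all remaining cases, $\pi_0=0$ on $G$, and $\pi_1\le\tau_n\pi_2$ on $G$ for infinitely many $n$. So $G$ is a face of the quadrant $\{\pi_0=\pi_1=0,\ \pi_2\ge0,\ \pi_3\ge0\}$, and the coordinate functionals already generate its dual cone.

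The last assertion is the case $G=K_N$. □

### 5.1 The case of rapidly growing $N$

**Theorem 5.2** *For a weight $m$ the following statements are equivalent.*

(i) *$\sum_{k\ge1}m_{k-1}/m_k=\infty$.*

(ii) *For every nice cone in a Euclidean space, every Banach space $X$ and every admissible triple with $h$ of class $C\{m\}$, the formula* (SF) *is equivalent to $(CQ)$.*

(iii) *No nice cone in $\mathbb R^4$ admits a gap system of class $C\{m\}$.*

*Proof.* Theorem 3.3 gives (i)⇒(ii), and (ii)⇒(iii) follows from the discussion after Definition 4.1.

Suppose that (i) fails, and use the constants (4.1). For $n\ge1$ choose recursively $C_n\ge0$ with $C_ne-\sum_{j<n}d_j\in F$, and put

$$M_n=2(n+5+C_n),\qquad d_n=\frac{2M_n}{\theta_n\tau_n^2}\big(\tau_{n-1}\tau_n,\ \tau_{n-1}+\tau_n,\ 1,\ 0\big).$$

For every choice of $N$,

$$\zeta_j(\theta_nd_n)=2M_n\tau_n^{-2}(\tau_j-\tau_{n-1})(\tau_j-\tau_n).$$

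This is zero for $j\in\{n-1,n\}$ and at least $3M_n/2$ for all other $j$. The first three coordinates of $\theta_nd_n$ are at least $M_n$. In particular $d_n\in F$.

The numbers $M_n$ do not depend on $N$. We can therefore choose $N$ with $N_n\to\infty$ and

$$\min\{N_{n-1},N_n\}\ge M_n/\varepsilon_n\qquad(n\ge1).$$

Put $q_n=M_ne$, $w_n=(0,0,0,\varepsilon_n)$ and $\lambda_n=\zeta_n/\zeta_n(e)$. Conditions (4.3) and (4.4) are immediate.

For (4.5), we check that all generators are non-negative at $\theta_nd_n-q_n+w_n$. For $\zeta_{n-1}$ and $\zeta_n$ this follows from the choice of $N$. For the others it follows from the estimates above, since every generator is at most $1$ at $e$.

Lemma 5.1 and Proposition 4.4 now show that (iii) fails. □

**Remark 5.3** For $m_k=\prod_{j=1}^kj\,(\log(j+2))^a$ with $a\ge0$, statement (ii) holds exactly when $a\le1$. It fails in every Gevrey class of order greater than one.

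The dimensions $2$ and $4$ cannot be lowered. A nice cone of dimension at most three is amenable, so Theorem 3.4 applies to it. If $X=\mathbb R$, then $W(x)$ is closed, and every $p\in\operatorname{dom}\sigma_S$ attains its supremum at some $x\in S$. Under (3.1) we get $p\in W(x)$, and this gives (3.2) for any cone $K$.

### 5.2 The case of alternating $N$

**Theorem 5.4** *Let $K=K_N$, where $N_n=0$ for even $n$ and $N_n=n$ for odd $n$. Then* (SF) *is equivalent to $(CQ)$ for every triple admissible for $K$. However, $K$ is not amenable, and $K\times K$ admits a gap system in every non-quasianalytic class.*

*Proof.* We verify $(C)$. Let $z\in K$ and $G=F(z)$. By Lemmas 5.1 and 2.2(b), each $b\in\operatorname{rb}G$ is annihilated by a generator $\zeta$ with $\zeta(z)>0$. For every such generator, $\alpha_z(b)\ge\zeta(z)/\|\zeta\|$.

Suppose that $\dim G\le2$. Then $G$ has finitely many faces. As $\alpha_z(b)$ depends only on $F(b)$, the function $\alpha_z$ is bounded away from zero on $\operatorname{rb}G$.

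Suppose that $\dim G\ge3$. The proof of Lemma 5.1 shows that $\pi_0(z)>0$. The unit vectors $\zeta_n/\|\zeta_n\|$ accumulate only at $\pi_0$ and $\pi_3$. If also $\pi_3(z)>0$, the positive numbers among the $\zeta(z)/\|\zeta\|$ therefore have a positive lower bound, and so does $\alpha_z$ on $\operatorname{rb}G$.

There remains the case $G=F$. Let $c>0$ be a lower bound of $\zeta(z)/\|\zeta\|$ over $\pi_0,\pi_1,\pi_2$ and the $\zeta_n$ with even $n$. Put

$$Z=\{b\in\operatorname{rb}F:\alpha_z(b)<c\}.$$

At $b\in Z$ all these generators are positive, so $\zeta_n(b)=0$ for some odd $n$. This index is unique. Otherwise the strictly convex polynomial $\pi_0(b)-\tau\pi_1(b)+\tau^2\pi_2(b)$ would be negative at some $\tau_j$ with even $j$.

Since $\pi_0(b)>0$, the $\zeta_j$ with large $j$ are positive on a common neighborhood of $b$ in $F$. The index $n$ is thus locally constant on $Z$, hence constant on each component. On that component $\alpha_z\ge\zeta_n(z)/\|\zeta_n\|>0$. So $(C)$ holds, and Theorem 3.4 gives the first assertion.

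For odd $n$ consider $b=(\tau_n^2,2\tau_n,1,0)\in\operatorname{rb}F$. The only generators that vanish at $b$ are $\zeta_n$ and $\pi_3$. If $\lambda=r\zeta_n+r'\pi_3$ with $r,r'\ge0$ and $\|\lambda\|\le1$, then $rn\le1$ and $\lambda(e)\le r$. Hence $\alpha_e(b)\le1/n$, and $K$ is not amenable by Lemma 2.2(c). Proposition 4.5 completes the proof. □

**Remark 5.5** Theorem 5.4 shows that $K\times K$ cannot be replaced by $K$ in Theorem 4.6(b). It also shows that the necessity of $(CQ)$ does not rest on a linear error bound. For this cone, the linear map $h(y)=-y$ on $\operatorname{span}F$ satisfies (SF) with $f=0$ and $g=\delta_{-K}$, but it has no such bound near the origin.

For a single nice cone and a non-quasianalytic weight, Theorem 3.4 gives a sufficient condition for $(N_m)$ and Proposition 4.4 gives a sufficient condition for its failure. We have not obtained a full characterization in that case, nor for cones that are not facially exposed.
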